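# The exact $L^p$ error of SGD with a general learning-rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** General-schedule moment bounds for stochastic gradient descent (SGD) discount past steps at a rate limited by the global convexity constant $\mu$. We determine the best possible rate and the leading term of the error, uniformly over all schedules in a stability range. Suppose the gradient noise has $q$ moments, and let $\lambda$ be the smallest eigenvalue of the Hessian at the optimum. The best rate for the $L^p$ error is then $\min\{\lambda,q\mu/p\}$. Attaining $\lambda$ requires a Dini condition, which is also sharp. We further show that the last iterate equals the gradient descent iterate plus an explicit sum of independent vectors, up to a relative $L^p$ error controlled by one scalar function of the schedule. The schedule need not be monotone, slowly varying or vanishing. Consequences include a Gaussian approximation for general schedules and exact constants for linear decay to zero, cosine decay and cyclical learning rates.

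## 1 Introduction

The classical limit theory of stochastic approximation [Chung, 1954, Sacks, 1958, Fabian, 1968] describes the error of SGD precisely, but for regularly decaying step-sizes. Schedules used in practice warm up, oscillate, restart and reach zero at a prescribed time. Their final step-size may say nothing about the size of the error.

Goldreich et al. [2025] gave a moment bound that covers such schedules. Write $S_{j,n}=\sum_{k=j+1}^n\eta_k$. For a $\mu$-strongly convex objective and steps below $2\mu/((6p-5)L^2)$, their main theorem states that
$$\|\theta_n-\theta^\star\|_p^2\le e^{-c_0S_{0,n}}|\theta_0-\theta^\star|^2+3(p-1)M^2\sum_{j=1}^n\eta_j^2e^{-c_0S_{j,n}}.\tag{1.1}$$
Here $c_0<2\mu$, and $L,M$ are the $L^p$ Lipschitz and noise constants. The bound is one-sided, and a loss in $c_0$ can cost a power of $n$. We find the largest possible $c_0$, and we replace the inequality by an expansion that is uniform over schedules.

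### 1.1 SGD preliminaries

Let $F\in\mathcal C^1(\mathbb R^d)$ have minimizer $\theta^\star$. From a deterministic $\theta_0$, SGD runs
$$\theta_t=\theta_{t-1}-\eta_t\nabla f(\theta_{t-1},\xi_t),\qquad 1\le t\le n,\tag{1.2}$$
where the $\xi_t$ are i.i.d. and $\mathbb E\nabla f(\theta,\xi)=\nabla F(\theta)$. A *schedule* is a deterministic nonzero vector $(\eta_1,\dots,\eta_n)\in[0,\infty)^n$ of any length. In particular, the steps may depend on $n$. Gradient descent with the same schedule is denoted by $x_t=x_{t-1}-\eta_t\nabla F(x_{t-1})$, with $x_0=\theta_0$.

### 1.2 Main contributions

(1) We prove the following sharp form of (1.1).

**Theorem 1.1** (Theorem 2.1, informal). *Let the noise have $q$ moments, let $H=\nabla^2F(\theta^\star)$, and let $p\le q$. Let $r_n^2$ be the right side of (1.1), without the factor $3(p-1)M^2$, at*
$$c_0=2\min\{\lambda_{\min}(H),\,q\mu/p\}.$$
*Then $\|\theta_n-\theta^\star\|_p\le Cr_n$ uniformly over schedules. Moreover,*
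$$\theta_n=x_n-\sum_{j=1}^n\eta_je^{-S_{j,n}H}\nabla f(\theta^\star,\xi_j)+o_{L^p}(r_n)$$
*whenever the largest step tends to zero, or each term of the sum in (1.1) is uniformly negligible relative to $r_n^2$.*

The theorem also weakens two hypotheses of (1.1). Convexity is replaced by a one-point condition. For $q=p$, the step-size cap is more than six times larger and needs to hold only on average. The additional hypothesis is differentiability of $\nabla F$ at the single point $\theta^\star$, with a Dini modulus when $c_0=2\lambda_{\min}(H)$.

(2) We show that both terms in the minimum, the Dini condition, and the remainder estimate for smooth problems are sharp (Propositions 3.1 and 3.2). In particular, the local curvature $\lambda=\lambda_{\min}(H)$ governs the $L^p$ error uniformly over schedules when the noise has $p\lambda/\mu$ moments. Fewer moments do not suffice in general.

(3) We obtain a Gaussian approximation for general schedules, with a converse (Corollary 2.3). For linear decay to zero, the $O(n^{-1/2})$ bound of Goldreich et al. becomes
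$$\sqrt n\,\mathbb E|\theta_n-\theta^\star|^2\to\tfrac14\sqrt{\pi\eta}\,\operatorname{tr}(H^{-3/2}\Sigma),$$
where $\Sigma$ is the noise covariance at $\theta^\star$. Theorems 2.4 and 2.5 give the limit laws for this schedule and for cosine and cyclical ones.

### 1.3 Related works

Non-asymptotic moment bounds for regularly decaying steps appear in Moulines and Bach [2011], Godichon-Baggioni [2016] and Jentzen et al. [2018]. Jentzen and von Wurstemberger [2018] give essentially matching lower bounds for a quadratic loss. Bonnerjee et al. [2026] carry the analysis of Goldreich et al. to Q-learning with power decay to zero, and prove a central limit theorem (CLT) for tail averages.

Exact results for general schedules exist in other settings. Colomban et al. [2026] compute the risk in a least-squares model. Grimmer and Shen [2026] and Condat and Richtárik [2026] compute worst-case guarantees over classes of convex problems. Our results concern each individual nonlinear problem.

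The closest CLT is Theorem 3.1 of Li et al. [2024]. It assumes $\eta_t\to0$, a slow-decay condition, the near-monotonicity $\eta_n\le K\min_{k\le n+1}\eta_k$, and a Hölder remainder for $\nabla F$. Zhang [2016] treats steps of order $1/t$, and uses a condition stronger than differentiability in the critical and subcritical cases. Our Dini condition plays the same role for all schedules.

Rates of Gaussian approximation for constant or polynomial steps are proved by Wei et al. [2025], Kong and Srikant [2026], Haque et al. [2026], Wang et al. [2026] and Zhang and Xie [2026]. Several of these papers allow Markovian noise, and we do not improve their rates for those schedules. Comparing SGD with a linear recursion is the standard idea throughout this literature. What is new here, to our knowledge, is a comparison that is uniform over schedules, together with its sharp moment and smoothness thresholds.

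### 1.4 Notations

We use $|\cdot|$ for Euclidean and operator norms, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for every $p>0$. The infimum of $\|X-Y\|_p$ over couplings is $\mathcal W_p(X,Y)$. Constants $C,c>0$ may change from line to line. They may depend on the problem, including $d$ and $\theta_0$, and on the fixed parameters $p,q,\nu,\bar\eta,B$ below. They never depend on $n$ or on the schedule.

## 2 Sharp moment theory of SGD iterates with general step-sizes

### 2.1 Technical assumptions

**Assumption 2.1.** For some $\mu>0$ and all $x$, $\ \langle\nabla F(x),x-\theta^\star\rangle\ge\mu|x-\theta^\star|^2$.

**Assumption 2.2.** For some $q\ge2$ and all $x,y$,
$$\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_q\le L|x-y|,\qquad M:=\|\nabla f(\theta^\star,\xi)\|_q<\infty.$$

**Assumption 2.3.** $\nabla F$ is differentiable at $\theta^\star$, with derivative $H$.

Assumption 2.1 follows from strong convexity, and Assumption 2.2 is the noise condition of Goldreich et al. The matrix $H$ is symmetric, $|H|\le L$, and its smallest eigenvalue $\lambda$ is at least $\mu$. Define
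$$\omega(r)=\sup_{0<|y|\le r}\frac{|\nabla F(\theta^\star+y)-Hy|}{|y|}.$$
This function is nondecreasing and bounded by $2L$, and $\omega(0+)=0$. The *Dini condition* is
$$\int_0^1\omega(r)\,\frac{dr}r<\infty.\tag{2.1}$$
It holds, for example, if the Hessian is Hölder continuous near $\theta^\star$.

Fix $0<\bar\eta<2\mu/((q-1)L^2)$ and $B\ge0$. A schedule is *admissible* if
$$\sum_{k=s+1}^t\eta_k(\eta_k-\bar\eta)\le B\qquad\text{for all }0\le s<t\le n.\tag{2.2}$$
For $B=0$ this says $\max_t\eta_t\le\bar\eta$. A positive $B$ permits larger steps, even recurring ones, if smaller steps compensate for them.

### 2.2 The optimal exponent and a uniform expansion

Let $\varepsilon_j=\nabla f(\theta^\star,\xi_j)$, $\Sigma=\operatorname{Cov}(\varepsilon_1)$ and $\Sigma_s=e^{-sH}\Sigma e^{-sH}$. Put
$$z_n=-\sum_{j=1}^n\eta_je^{-S_{j,n}H}\varepsilon_j,\qquad V_n=\operatorname{Cov}(z_n)=\sum_{j=1}^n\eta_j^2\,\Sigma_{S_{j,n}}.$$
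For an exponent $\nu>0$, define
$$b_n=e^{-\nu S_{0,n}}|\theta_0-\theta^\star|,\qquad s_n^2=\sum_{j=1}^n\eta_j^2e^{-2\nu S_{j,n}},\qquad r_n^2=b_n^2+s_n^2,$$
$$\beta_n=\frac1{r_n}\sum_{j=1}^n\eta_j^2e^{-\nu S_{j,n}},\qquad \rho_n=\frac1{r_n}\max_{j\le n}\eta_je^{-\nu S_{j,n}}.$$
Thus $r_n^2$ corresponds to (1.1) with $c_0=2\nu$. The number $\beta_n$ will control the nonlinear remainder, and $\rho_n$ is the largest relative weight of a single observation. By Lemma B.3, every admissible schedule satisfies
$$\beta_n\le C\min\Big\{\big(\max_t\eta_t\big)^{1/2},\ \rho_n\log(e/\rho_n)\Big\}.\tag{2.3}$$

**Theorem 2.1.** *Grant Assumptions 2.1–2.3. Let $0<p\le q$ and*
$$\mu\le\nu\le\min\{\lambda,\ q\mu/p\}.$$
*If $\nu=\lambda$, assume also (2.1). There are a constant $C$ and a bounded nondecreasing function $\epsilon$ with $\epsilon(0+)=0$ such that the following hold for every $n$ and every admissible schedule.*

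*(i) $\|\theta_n-\theta^\star\|_p\le Cr_n$.*

*(ii) $\|\theta_n-x_n-z_n\|_p\le\epsilon(\beta_n)\,r_n$.*

*(iii) If moreover $\omega(r)=O(r)$, $p\ge1$ and $\nu\le q\mu/(2p)$, then $\|\theta_n-\theta^\star-z_n\|_p\le C(\beta_nr_n+b_n)$.*

*For $\nu=\mu$, part (i) needs neither Assumption 2.3 nor (2.1).*

The proof is in Appendix A.1.

*Remark 2.1 (Comparison with (1.1)).* Under the hypotheses of Goldreich et al. alone, part (i) gives $c_0=2\mu$. Inequality (B.1) also recovers their explicit constant $3(p-1)M^2$, with a larger exponent and a larger step-size range. The gain from $\mu$ to $\lambda$ can change the rate in $n$. For $\eta_t=\eta/(t+t_0)$ with $t_0$ fixed, $r_n\asymp n^{-1/2}$ if $\nu\eta>1/2$, while $r_n\asymp n^{-\nu\eta}$ if $\nu\eta<1/2$.

*Remark 2.2 (Origin of the moment threshold).* A noise value of size $J\gg1$ can send the iterate into a region where it contracts only at rate $\mu$. The return takes cumulative step-size about $\mu^{-1}\log J$. During that time the benchmark $e^{-\nu S}$ falls by the factor $J^{-\nu/\mu}$. The effective size of the jump is therefore $J^{\nu/\mu}$, and its $p$-th moment is finite when $p\nu/\mu\le q$.

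Part (ii) identifies the error itself.

**Corollary 2.2** (Exact error). *In Theorem 2.1, let $p\ge2$ and $\nu=\lambda$. Suppose $v^\top\Sigma v>0$ for some unit vector $v$ with $Hv=\lambda v$. Then every admissible schedule with $b_n\le s_n$ satisfies*
$$\left|\frac{\|\theta_n-\theta^\star\|_p}{\|x_n-\theta^\star+z_n\|_p}-1\right|\le C\epsilon(\beta_n).$$
*In particular, $\mathbb E|\theta_n-\theta^\star|^2\sim|x_n-\theta^\star|^2+\operatorname{tr}V_n$, uniformly over these schedules as $\beta_n\to0$.*

The condition $b_n\le s_n$ holds once $S_{0,n}\ge(2\lambda)^{-1}\log n+C$. Indeed, Cauchy–Schwarz gives $s_n\ge(1-e^{-\lambda S_{0,n}})/(\lambda\sqrt n)$.

**Corollary 2.3** (Gaussian approximation). *Under the conditions of Theorem 2.1, consider any sequence of admissible schedules. If $\rho_n\to0$, then*
$$\mathcal W_p\big(\theta_n,\mathcal N(x_n,V_n)\big)=o(r_n).\tag{2.4}$$
*Conversely, suppose that $\nu=\lambda$, that $\beta_n\to0$, and that $\langle v,\varepsilon_1\rangle$ is neither constant nor Gaussian for some unit $v$ with $Hv=\lambda v$. Then (2.4) implies $\rho_n\to0$.*

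Under (2.1), one may take $q=2$, $\nu=\lambda$ and $p=2\mu/\lambda$. Two moments therefore suffice for Gaussian approximation in distribution at the scale determined by $\lambda$. This is why we allow $p<2$.

### 2.3 Step-sizes decaying to zero

**Theorem 2.4.** *Grant Assumptions 2.1–2.3. Let $\eta_t=\psi(1-t/n)$, where $\psi:[0,1]\to[0,\bar\eta]$, $\psi(0)=0$, and $\psi(y)\sim\eta y^k$ as $y\downarrow0$ for some $\eta,k>0$. Put $\alpha=k/(k+1)$. Then, in $\mathcal W_q$,*
$$n^{\alpha/2}(\theta_n-\theta^\star)\longrightarrow\mathcal N\Big(0,\ \int_0^\infty\eta^2y^{2k}\,\Sigma_{\eta y^{k+1}/(k+1)}\,dy\Big).$$
*In particular, if $k=1$, then $\sqrt n\,\mathbb E|\theta_n-\theta^\star|^2\to\frac14\sqrt{\pi\eta}\,\operatorname{tr}(H^{-3/2}\Sigma)$.*

Linear decay has $k=1$ and cosine decay has $k=2$. The profile is arbitrary away from $y=0$, so warm-up, plateaus and restarts are included.

### 2.4 Cyclical step-sizes

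**Theorem 2.5.** *Grant Assumptions 2.1–2.3. Let $(c_t)$ be a fixed nonnegative, nonzero sequence of period $T$, and let $0<\alpha<1$. If $\eta_t=c_tn^{-\alpha}$, or if $\eta_t=c_tt^{-\alpha}$, then, in $\mathcal W_q$,*
$$n^{\alpha/2}(\theta_n-\theta^\star)\longrightarrow\mathcal N\Big(0,\ \frac{\sum_{t=1}^Tc_t^2}{\sum_{t=1}^Tc_t}\int_0^\infty\Sigma_s\,ds\Big).$$

At fixed amplitude, Goldreich et al. obtain a limit law for each phase of the cycle. At small amplitude, Theorem 2.5 shows that the phase has no first-order effect. Compared with constant $c_t$ of the same mean, the cycle multiplies the covariance by $T\sum c_t^2/(\sum c_t)^2\ge1$.

## 3 Sharpness

Both examples below have $d=1$, $\theta_0=\theta^\star=0$ and $\nabla f(x,\xi)=F'(x)+\xi$. Both are strongly convex. The proofs are in Appendices A.4 and A.5.

### 3.1 The exponent and the Dini condition

Fix $0<\mu<\lambda$, $q'>q\ge2$ and $0<p\le q$. Let $\omega_0$ be continuous and nondecreasing on $[0,\infty)$, with $\omega_0(0)=0$ and $\omega_0=\lambda-\mu$ on $[1,\infty)$. Set
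$$F'(x)=\lambda x-\int_0^x\omega_0(|y|)\,dy.$$
Let $\xi$ be symmetric with $\mathbb P(|\xi|>y)=y^{-q'}$ for $y\ge1$. Then $F\in\mathcal C^2$, Assumptions 2.1–2.3 hold, and $\omega\le\omega_0$.

**Proposition 3.1.** *Suppose that one of the following holds:*

*(a) $\nu>\lambda$;*

*(b) $\nu=\lambda$ and $\int_0^1\omega_0(y)\,dy/y=\infty$;*

*(c) $\nu>q'\mu/p$.*

*Then there are nonincreasing schedules with $\max_t\eta_t\to0$, $\rho_n\to0$ and $\|\theta_n\|_p/r_n\to\infty$.*

Since $q'>q$ is arbitrary, the exponent $\min\{\lambda,q\mu/p\}$ cannot be raised. Case (c) applies even when $F$ is exactly quadratic near its minimizer. By case (b), no non-Dini modulus can replace (2.1).

### 3.2 The remainder

Let $F'(x)=x+\sin^2(x/2)$ and let $\xi$ be a uniform random sign. Take $\nu=\lambda=1$. Wang et al. [2026] use a drift of this form for a lower bound at constant step-size.

**Proposition 3.2.** *There is $\eta^*>0$ such that every schedule with $\max_t\eta_t\le\eta^*$ satisfies*
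$$c\big(\beta_n-\tfrac43s_n\big)\le\frac{\|\theta_n-z_n\|_2}{r_n}\le C\beta_n.$$

Thus, along such schedules with $s_n\to0$, the expansion holds for this problem if and only if $\beta_n\to0$.

## 4 Conclusion

The general-schedule bound (1.1) holds, up to a constant, with the optimal exponent $2\min\{\lambda,q\mu/p\}$, and it refines to an expansion that is uniform over schedules. The results have three limitations. The constants depend on the problem and the dimension. The function $\epsilon$ is qualitative, and an explicit rate needs the extra hypotheses of part (iii). Finally, the remainder is measured against the scalar $r_n$, so directions with much smaller fluctuations are not resolved.

## References

S. Bonnerjee, Z. Lou, and W. B. Wu. Sharp asymptotic theory for Q-learning with LD2Z learning rate and its generalization. arXiv:2604.04218, 2026.

K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 25:463–483, 1954.

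N. Colomban, F. Bach, and F. Schaipp. Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518, 2026.

L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.*, 39:1327–1332, 1968.

A. Godichon-Baggioni. $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. arXiv:1609.05479, 2016.

O. Goldreich, Z. Wei, S. Bonnerjee, J. Li, and W. B. Wu. Asymptotic theory of SGD with a general learning-rate. *NeurIPS*, 2025.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

S. U. Haque, Z. Wang, Z. Zhang, and S. T. Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906, 2026.

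A. Jentzen, B. Kuckuck, A. Neufeld, and P. von Wurstemberger. Strong error analysis for stochastic gradient descent optimization algorithms. arXiv:1801.09324, 2018.

A. Jentzen and P. von Wurstemberger. Lower error bounds for the stochastic gradient descent optimization algorithm. arXiv:1803.08600, 2018.

S. T. Kong and R. Srikant. Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445, 2026.

T. Li, T. Xiao, and G. Yang. Revisiting the central limit theorems for the SGD-type methods. *Commun. Math. Sci.*, 22:1427–1454, 2024. arXiv:2207.11755.

E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706, 1994.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22:146–163, 2009.

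J. Sacks. Asymptotic distribution of stochastic approximation procedures. *Ann. Math. Statist.*, 29:373–405, 1958.

Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, and S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.

Z. Wei, J. Li, Z. Lou, and W. B. Wu. Gaussian approximation and concentration of constant learning-rate stochastic gradient descent. *NeurIPS*, 2025.

L.-X. Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. arXiv:1602.05708, 2016.

Y. Zhang and Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.

## A Postponed Proofs

The following conventions apply in both appendices. Translate so that $\theta^\star=0$. Write $g=\nabla F$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\xi_1,\dots,\xi_t]$. Put
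$$G_t=\nabla f(\theta_{t-1},\xi_t),\qquad D_t=G_t-g(\theta_{t-1})-\varepsilon_t.$$
Then $g$ is $L$-Lipschitz, $\mathbb E_{t-1}D_t=0$, and $\mathbb E_{t-1}|D_t|^q\le(2L|\theta_{t-1}|)^q$.

Admissibility gives $\eta_t\le h:=\bar\eta+\sqrt B$. Comparison with an integral then gives, for $c>0$,
$$\sum_{j\le t}\eta_je^{-cS_{j,t}}\le\frac{e^{ch}}c,\qquad\sum_{j>t}\eta_je^{-cS_{t,j}}\le\frac1c.\tag{A.1}$$

Quantities such as $r_t$ and $z_t$ refer to the first $t$ steps. Define
$$a_t=\sum_{j\le t}\eta_j^2e^{-\nu S_{j,t}},\qquad u_t=r_ne^{\nu S_{t,n}},\qquad w_t=\eta_t/u_t.$$
The scale $u_t$ is the size of an error at time $t$ that would shrink to $r_n$ by time $n$ at rate $\nu$. We have $u_n=r_n$, $a_n=\beta_nr_n$, $\rho_n=\max_tw_t$, and
$$u_t\le u_{t-1}\le e^{\nu h}u_t,\qquad r_t\le u_t,\qquad a_t\le\beta_nu_t,\qquad\sum_{t=1}^nw_t^2\le1.\tag{A.2}$$

The lemmas of Appendix B do not use Theorem 2.1.

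### A.1 Proof of Theorem 2.1

**Part (i).** If $r_n>1$, the claim follows from $\|\theta_n\|_q\le C$ (Lemma B.2). Otherwise let $m$ be the first index with $u_m\le1$.

If $m=0$, then $|\theta_0|=r_0\le u_0$. If $m\ge1$, then $u_m\ge e^{-\nu h}$. In both cases $\|\theta_m\|_q\le Cu_m$. Lemma B.4 with $\tau=m$ now gives $\mathbb E|\theta_n/r_n|^p\le C$.

We may apply this result to the noiseless problem $f(\cdot,\xi)=F$ and to the first $t$ steps. This gives
$$|x_t|\le Cr_t\le Cu_t\qquad(0\le t\le n).\tag{A.3}$$

**Part (ii).** Let $\Delta_t=\theta_t-x_t-z_t$. Define $\epsilon(b)$ as the supremum of $\|\Delta_n\|_p/r_n$ over admissible schedules of all lengths with $\beta_n\le b$. It is bounded by (i), (A.3) and Lemma B.3. It suffices to show that $\|\Delta_n\|_p/r_n\to0$ along an arbitrary sequence of admissible schedules with $\beta_n\to0$. All limits below are along this sequence.

*Step 1: the early steps.* Take $\vartheta$ from Lemma B.2 and put $\delta=\beta_n^{\vartheta/2}$. We may assume $\delta\le1$. Let $m$ be the first index with $u_m\le\delta$, or $m=n$ if there is none. We claim that
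$$\|\Delta_m\|_q\le C\delta u_m.\tag{A.4}$$
If $m=0$, then $\Delta_m=0$. Otherwise $u_m\ge e^{-\nu h}\delta$, and Lemma B.2 with (A.2) gives
$$\|\Delta_m\|_q\le C(\beta_nu_m)^\vartheta=C\delta^2u_m^{\vartheta-1}u_m\le C\delta u_m.$$

This settles the case $m=n$. Assume from now on that $m<n$. Then
$$u_j\le\delta e^{-\nu S_{m,j}}\quad(j\ge m),\qquad\sum_{j>m}\eta_j^2=\sum_{j>m}u_j^2w_j^2\le\delta^2.\tag{A.5}$$

*Step 2: a stopping time.* Let $\tau$ be the first $t\in[m,n]$ with $|\Delta_t|>u_t$, and let $\tau=\infty$ if there is none. Put $Z=\max_{t\le n}|z_t|/u_t$ and $K=C_1(1+Z)$. By Lemma B.3, $K^q$ is uniformly integrable along the sequence.

Note that $z_t=e^{-\eta_tH}z_{t-1}-\eta_t\varepsilon_t$. By (A.2) and (A.3), a large enough constant $C_1\ge1$ ensures that
$$\begin{aligned}&|x_t|+|z_t|\le Ku_t,\qquad \eta_t|\varepsilon_t|\le Ku_t&&\text{for all }t,\\&|\theta_{j-1}|+|x_{j-1}|\le Ku_j&&\text{for }m<j\le\tau\wedge n.\end{aligned}\tag{A.6}$$
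The variables $D_j'=D_j\mathbf 1\{m<j\le\tau\}$ are martingale differences. For $j>m$ they satisfy
$$\|D_j'\|_q\le2Lu_j\|K\|_q\le C\delta.\tag{A.7}$$

*Step 3: convergence in probability.* Let $Q_j(x)=x-\eta_jg(x)-e^{-\eta_jH}x$. Then
$$|Q_j(x)|\le\{\eta_j\omega(|x|)+L^2\eta_j^2\}\,|x|,\tag{A.8}$$
and
$$\Delta_j=e^{-\eta_jH}\Delta_{j-1}+Q_j(\theta_{j-1})-Q_j(x_{j-1})-\eta_jD_j.$$
Iterate from time $m$ and use (A.6). For $m\le t\le\tau\wedge n$,
$$\begin{aligned}\frac{|\Delta_t|}{u_t}\le{}&\frac{|\Delta_m|}{u_m}+K\sum_{j=m+1}^te^{-(\lambda-\nu)S_{j,t}}\{\eta_j\omega(Ku_j)+L^2\eta_j^2\}\\&+\frac1{u_t}\Big|\sum_{j\le t}\eta_je^{-S_{j,t}H}D_j'\Big|.\end{aligned}$$
The first term has $L^q$ norm at most $C\delta$ by (A.4). So does the maximum over $t$ of the third, by (A.7) and Lemma B.3.

The second term is at most $K\{\Omega(K\delta)+L^2\delta^2\}$, where
$$\Omega(r)=C\omega(r)\ \text{ if }\nu<\lambda,\qquad\Omega(r)=\frac1\nu\int_0^r\omega(y)\frac{dy}y\ \text{ if }\nu=\lambda.$$
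For $\nu<\lambda$ this follows from (A.1) and (A.5). For $\nu=\lambda$ it follows from (A.5) and monotonicity of $\omega$, since
$$\sum_{j>m}\eta_j\,\omega(K\delta e^{-\nu S_{m,j}})\le\int_0^\infty\omega(K\delta e^{-\nu s})\,ds=\Omega(K\delta).$$

In both cases $\Omega(0+)=0$, and $K$ is tight. Hence $\max_{m\le t\le\tau\wedge n}|\Delta_t|/u_t\to0$ in probability. It follows that $\mathbb P(\tau\le n)\to0$. Since $|\Delta_n|\le r_n$ on $\{\tau>n\}$, bounded convergence also gives
$$\mathbb E\big[|\Delta_n/r_n|^p;\,\tau>n\big]\to0.$$

*Step 4: the exceptional event.* Put $R=|\Delta_m|/u_m+\max_jw_j|D_j'|$. Since $\sum_jw_j^q\le1$, (A.4) and (A.7) give $\|R\|_q\le C\delta$. On $\{m<\tau\le n\}$,
$$|\theta_\tau|\le(1+hL)|\theta_{\tau-1}|+\eta_\tau|\varepsilon_\tau|+\eta_\tau|D'_\tau|\le(CK+R)u_\tau.$$
The final bound also holds on $\{\tau=m\}$, because $\theta_m=x_m+z_m+\Delta_m$.

Now use Lemma B.4 for $\theta_n$, and (A.6) for $x_n+z_n$. We obtain
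$$\mathbb E\big[|\Delta_n/r_n|^p;\,\tau\le n\big]\le C\,\mathbb E\big[(K+R)^q;\,\tau\le n\big].$$
The right side tends to zero, because $K^q$ is uniformly integrable, $\mathbb P(\tau\le n)\to0$ and $\|R\|_q\to0$. This proves (ii).

**Part (iii).** Part (i), applied with $2p$ in place of $p$, gives $\|\theta_t\|_{2p}\le Cr_t$ for all $t$. We have
$$\theta_n-z_n=e^{-S_{0,n}H}\theta_0+\sum_{j=1}^ne^{-S_{j,n}H}Q_j(\theta_{j-1})-\sum_{j=1}^n\eta_je^{-S_{j,n}H}D_j.$$
The first term is at most $b_n$ in norm.

By (A.8) and Lemma B.2, $\|Q_j(\theta_{j-1})\|_p\le C(\eta_jr_{j-1}^2+\eta_j^2)$. For each $i\ge0$, (A.1) gives
$$\sum_{j>i}\eta_je^{-\nu S_{j,n}}e^{-2\nu S_{i,j-1}}\le e^{2\nu h}e^{-\nu S_{i,n}}\sum_{j>i}\eta_je^{-\nu S_{i,j}}\le Ce^{-\nu S_{i,n}}.$$
Expand $r_{j-1}^2$ and interchange the sums. The second term then has $L^p$ norm at most $C(a_n+b_n)$.

Finally, $r_{j-1}^2\le a_{j-1}+|\theta_0|b_{j-1}$, so $e^{-\nu S_{j,n}}r_{j-1}^2\le C(a_n+b_n)$. By Lemma B.1, the squared $L^{2p}$ norm of the third term is at most
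$$C\sum_j\eta_j^2e^{-2\nu S_{j,n}}r_{j-1}^2\le Ca_n(a_n+b_n).$$
Since $a_n=\beta_nr_n$, this proves (iii). ∎

### A.2 Proofs of Corollaries 2.2 and 2.3

For Corollary 2.2, observe that
$$\|x_n+z_n\|_p\ge\|\langle v,z_n\rangle\|_2=(v^\top\Sigma v)^{1/2}s_n\ge cr_n.$$
The claim follows from Theorem 2.1(ii) and the triangle inequality. The last assertion is the case $p=2$.

For Corollary 2.3, first let $\rho_n\to0$. Every subsequence has a further subsequence along which $V_n/r_n^2$ converges to some $V$. The independent centered summands of $z_n/r_n$ have norms at most $w_j|\varepsilon_j|$, where $\sum w_j^2\le1$ and $\max w_j\to0$. Lindeberg's theorem gives $z_n/r_n\Rightarrow\mathcal N(0,V)$.

The uniform integrability in Lemma B.3 upgrades this to convergence in $\mathcal W_q$. Therefore $\mathcal W_q(z_n,\mathcal N(0,V_n))=o(r_n)$ along the whole sequence. By (2.3), $\beta_n\to0$, and Theorem 2.1(ii) gives (2.4).

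Conversely, suppose that (2.4) holds and $\rho_n\to\rho>0$ along a subsequence. By Theorem 2.1(ii), along a further subsequence,
$$-\langle v,z_n\rangle/r_n=\sum_jw_j\langle v,\varepsilon_j\rangle$$
has a possibly degenerate Gaussian limit. Remove one term of largest weight. The remaining sum is independent of that term and bounded in $L^2$, so it converges in law along a further subsequence. The law of $\rho\langle v,\varepsilon_1\rangle$ is thus a convolution factor of a Gaussian law. By Cramér's decomposition theorem, such a factor is Gaussian or constant, a contradiction. ∎

### A.3 Proofs of Theorems 2.4 and 2.5

Decrease $\mu$ slightly, so that $\mu<\lambda$ while the strict bound on $\bar\eta$ still holds. Corollary 2.3 then applies with $\nu=\mu$ and $p=q$, without (2.1).

In both theorems $S_{0,n}$ grows at least like a positive power of $n$. By Lemma B.2, $b_n$ and $|x_n|$ decay faster than every power of $n$. It suffices to show that $s_n^2\asymp n^{-\alpha}$, that $\max_j\eta_je^{-\nu S_{j,n}}=O(n^{-\alpha})$, and that $n^\alpha V_n$ has the stated limit. Write $y=(n-j)/n^\alpha$. In this subsection, constants may depend on the fixed profile or cycle.

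*Theorem 2.4.* Choose $y_0>0$ such that $\eta x^k/2\le\psi(x)\le2\eta x^k$ on $[0,y_0]$. Indices with $n-j>y_0n$ have $S_{j,n}\ge cn$ for large $n$, so they are negligible. For the other indices,
$$n^\alpha\eta_j\le2\eta y^k,\qquad S_{j,n}\ge cy^{k+1}-C.$$
Moreover, locally uniformly in $y$, we have $n^\alpha\eta_j\to\eta y^k$ and $S_{j,n}\to\eta y^{k+1}/(k+1)$. The bound on the maximum follows. Dominated convergence of Riemann sums with mesh $n^{-\alpha}$ gives the other two claims.

For $k=1$, take the trace in an eigenbasis of $H$ and use
$$\int_0^\infty\eta^2y^2e^{-\lambda_i\eta y^2}dy=\tfrac14\sqrt{\pi\eta}\,\lambda_i^{-3/2}.$$

*Theorem 2.5.* The first family is admissible for large $n$. The second has only finitely many steps above $\bar\eta$, so it is admissible with a fixed $B$. Let $m_1$ and $m_2$ be the averages of $c_t$ and $c_t^2$ over one period.

Indices $j\le n/2$ have $S_{j,n}\ge cn^{1-\alpha}$ for large $n$, so they are negligible. For $j>n/2$, we have $\eta_j\le Cn^{-\alpha}$ and $S_{j,n}\ge m_1y-C$. Locally uniformly in $y$, we have $n^\alpha\eta_j=c_j+o(1)$ and $S_{j,n}\to m_1y$. Grouping the terms by periods gives
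$$n^\alpha V_n\to m_2\int_0^\infty\Sigma_{m_1y}\,dy=\frac{m_2}{m_1}\int_0^\infty\Sigma_s\,ds.$$
The same estimates give the claims on $s_n$ and on the maximum. ∎

### A.4 Proof of Proposition 3.1

Take $k$ steps of size $1/k$, followed by $N$ steps of size $S/N$, so that $n=k+N$. The variable $\xi_k$ is symmetric, atomless and independent of the past. Hence $\theta_k\ne0$ almost surely, and
$$\mathbb P(|\theta_k|>y)\ge\tfrac12\mathbb P(|\xi|>ky).$$
Also $e^{-\nu}k^{-1/2}\le s_k\le k^{-1/2}$.

Fix $k$ and $S$, and let $N\to\infty$. Then $r_n\to e^{-\nu S}s_k$ and $\limsup\rho_n\le e^\nu k^{-1/2}$. The noise accumulated in the second phase has variance $O(S^2/N)$. By Kolmogorov's maximal inequality and Gronwall's lemma, $\theta_n$ converges in probability to the gradient flow from $\theta_k$ at time $S$. Since $g$ is odd, the absolute value $y_S$ of this flow solves $\dot y=-g(y)$ with $y_0=|\theta_k|$.

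We claim that $e^{\nu S}\|y_S\|_p\to\infty$ as $S\to\infty$.

(a) This follows from $y_S\ge y_0e^{-\lambda S}$.

(b) We have
$$\frac d{dS}\log(e^{\lambda S}y_S)=\frac1{y_S}\int_0^{y_S}\omega_0(y)\,dy\ge\frac12\,\omega_0\big(y_0e^{-\lambda S}/2\big).$$
The right side has infinite integral over $S\ge0$. So $e^{\lambda S}y_S\to\infty$ almost surely, and Fatou's lemma applies.

(c) Since $g(y)\le\mu y+\lambda$ for $y\ge0$, we have $y_S\ge y_0e^{-\mu S}-\lambda/\mu$. Therefore
$$\mathbb Ey_S^p\ge\mathbb P\big(y_0>(1+\lambda/\mu)e^{\mu S}\big)\ge\tfrac12\{k(1+\lambda/\mu)\}^{-q'}e^{-q'\mu S}.$$
The claim follows because $p\nu>q'\mu$.

For each $k$, choose $S$ with $e^{\nu S}\|y_S\|_p>k$. By Fatou's lemma, every large enough $N\ge kS$ gives $\|\theta_n\|_p/r_n\ge k$ and $\rho_n\le2e^\nu k^{-1/2}$. Let $k\to\infty$. ∎

### A.5 Proof of Proposition 3.2

Here $\mu=1/2$, $L=3/2$, $b_t=0$ and $\|z_t\|_2=s_t=r_t$. Apply Theorem 2.1(iii) with $p=2$, $q=8$, $B=0$ and $\bar\eta=1/20$. It gives $\|\theta_t-z_t\|_2\le Ca_t$ for every $t$, which is the upper bound.

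Let $\eta^*\le\bar\eta$. The constants below do not depend on $\eta^*$. By (A.1) and (2.3), $a_t\le C\eta^*$ and $a_t\le C\sqrt{\eta^*}s_t$. Put $m_t=-\mathbb E\theta_t$. For small $\eta^*$ it follows that
$$|m_t|\le C\eta^*,\qquad\mathbb E\theta_t^2\ge s_t^2/2.$$

The inequality $|\theta_t|\le(1-\eta_t/2)|\theta_{t-1}|+\eta_t$ shows that $|\theta_t|\le2$. On this range $\sin^2(x/2)\ge x^2/\pi^2$. Taking expectations in (1.2), with $c'=1/(2\pi^2)$, gives
$$m_t\ge(1-\eta_t)m_{t-1}+c'\eta_ts_{t-1}^2\ge e^{-\eta_t}m_{t-1}+c'\eta_ts_{t-1}^2-C\eta^*\eta_t^2.$$
On the other hand, $A_t=a_t-s_t^2$ satisfies
$$A_t=e^{-\eta_t}A_{t-1}+(e^{-\eta_t}-e^{-2\eta_t})s_{t-1}^2\le e^{-\eta_t}A_{t-1}+\eta_ts_{t-1}^2.$$
By induction, $m_n\ge c'A_n-C\eta^*a_n$. For small $\eta^*$ this is at least $c'(\frac34a_n-s_n^2)$. Since $\mathbb Ez_n=0$, we have $\|\theta_n-z_n\|_2\ge m_n$. Divide by $s_n$. ∎

## B Auxiliary Section

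The first lemma is the 2-smoothness of $L^k$ [Pinelis, 1994, Rio, 2009]. We include the short proof of the form we use.

**Lemma B.1.** *Let $k\ge2$ and $b\in\mathbb R$. If random vectors $X,Y\in L^k$ satisfy $\mathbb E[|X|^{k-2}\langle X,Y\rangle]\le b\|X\|_k^k$, then*
$$\|X+Y\|_k^2\le(1+2b)\|X\|_k^2+(k-1)\|Y\|_k^2.$$
*In particular, martingale differences satisfy $\|\sum_jd_j\|_k^2\le(k-1)\sum_j\|d_j\|_k^2$.*

*Proof.* Let $N(s)=\mathbb E|X+sY|^k$ and $J=N^{2/k}$. Hölder's inequality gives $N''\le k(k-1)N^{1-2/k}\|Y\|_k^2$. If $N$ never vanishes, then
$$J''\le\tfrac2kN^{2/k-1}N''\le2(k-1)\|Y\|_k^2.$$
If $N(s_0)=0$, then $J(s)=(s-s_0)^2\|Y\|_k^2$ and the same bound on $J''$ holds. Finally, $J'(0)\le2b\|X\|_k^2$, and Taylor's formula finishes the proof. ∎

**Lemma B.2** (Stability). *Let $k>1$ satisfy $c_\star:=2\mu-k(q-1)L^2\bar\eta>0$. Under Assumptions 2.1 and 2.2, every admissible schedule satisfies*
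$$\|\theta_t\|_q^2\le e^{k(q-1)L^2B}\Big\{e^{-c_\star S_{0,t}}|\theta_0|^2+\frac{k(q-1)}{k-1}M^2\sum_{j\le t}\eta_j^2e^{-c_\star S_{j,t}}\Big\}.\tag{B.1}$$
*Consequently $\|\theta_t\|_q\le C$ and $|x_t|\le Ce^{-c_\star S_{0,t}/2}$. If also Assumption 2.3 holds and $\mu\le\nu\le\lambda$, then there is a constant $\vartheta\in(0,1/2]$ with*
$$\|\theta_t-x_t\|_q+\|z_t\|_q\le Ca_t^\vartheta.$$

The choice $B=0$, $k=3/2$ and $q=p$ in (B.1) contains (1.1).

*Proof.* Apply Lemma B.1 in $L^q$ with $X=\theta_{t-1}$, $Y=-\eta_tG_t$ and $b=-\mu\eta_t$. This gives
$$\|\theta_t\|_q^2\le(1-2\mu\eta_t)\|\theta_{t-1}\|_q^2+(q-1)\eta_t^2(M+L\|\theta_{t-1}\|_q)^2.$$
Use $(M+y)^2\le\frac k{k-1}M^2+ky^2$. The resulting coefficient of $\|\theta_{t-1}\|_q^2$ is at most
$$\exp\{-c_\star\eta_t+k(q-1)L^2\eta_t(\eta_t-\bar\eta)\}.$$
Iterating and using (2.2) gives (B.1). Boundedness follows from (A.1). The bound on $x_t$ is the noiseless case, in which $M=0$.

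Next, Lemma B.1 gives $\|z_t\|_q^2\le Cs_t^2\le Ca_t$. Since all these quantities are bounded, we may assume $a_t\le1$. The case $a_t=0$ is trivial.

We bound $\theta_t-x_t$ in two ways. The weights $\eta_j^2e^{-c_\star S_{j,t}/2}$ have bounded sum by (A.1). Hölder's inequality with these weights and exponent $2\nu/c_\star>1$ bounds the sum in (B.1) by $Ca_t^{c_\star/(2\nu)}$. Hence
$$\|\theta_t-x_t\|_q^2\le C\big(e^{-c_\star S_{0,t}}+a_t^{c_\star/(2\nu)}\big).$$
Alternatively, apply Lemma B.1 with $X=\theta_{t-1}-x_{t-1}$, $Y=-\eta_t(G_t-g(x_{t-1}))$ and $b=L\eta_t$. Since $\|Y\|_q\le C\eta_t$, iteration gives
$$\|\theta_t-x_t\|_q^2\le C\sum_{j\le t}\eta_j^2e^{2LS_{j,t}}\le Ce^{(2L+\nu)S_{0,t}}a_t.$$
Use the second bound if $e^{(2L+\nu)S_{0,t}}\le a_t^{-1/2}$, and the first otherwise. Each case gives a fixed positive power of $a_t$. ∎

**Lemma B.3** (Weights). *Grant Assumptions 2.1–2.3 and let $\nu\le\lambda$. Every admissible schedule satisfies (2.3). For $k\ge2$ and martingale differences $d_j\in L^k$,*
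$$\Big\|\max_{t\le n}\frac1{u_t}\Big|\sum_{j\le t}\eta_je^{-S_{j,t}H}d_j\Big|\Big\|_k\le C_k\max_j\|d_j\|_k.\tag{B.2}$$
*Finally, with $Z=\max_{t\le n}|z_t|/u_t$, the variables $Z^q$ are uniformly integrable over all admissible schedules.*

*Proof.* We have $\beta_n=\sum_j\eta_jw_j$. For $R>0$,
$$\sum_{u_j\le R}\eta_jw_j=\sum_{u_j\le R}u_jw_j^2\le R,\qquad\sum_{u_j>R}w_j\le\frac CR.$$
The second inequality is (A.1), applied at the last index with $u_j>R$. Taking $R=(\max_t\eta_t)^{1/2}$ gives the first bound in (2.3).

For the other bound, the indices with $u_j\le\rho_n$ or $u_j>1/\rho_n$ contribute at most $C\rho_n$ to $\beta_n$. The remaining indices have $w_j\le\rho_n$, and their steps sum to at most $h+2\nu^{-1}\log(1/\rho_n)$. This proves (2.3).

For (B.2), work in an orthonormal eigenbasis of $H$. The $i$-th coordinate of the normalized sum is
$$\sum_{j\le t}e^{-(\lambda_i-\nu)S_{j,t}}w_jd_j^{(i)}.$$
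The exponential factors lie in $[0,1]$ and are nondecreasing in $j$. Summation by parts bounds the absolute value of this coordinate by $2\max_{l\le n}|\sum_{j\le l}w_jd_j^{(i)}|$. Doob's inequality, Lemma B.1 and $\sum w_j^2\le1$ give (B.2).

By truncation, write $\varepsilon_j=\varepsilon_j'+\varepsilon_j''$, where both sequences are centered and i.i.d., the first is bounded, and the second has arbitrarily small $L^q$ norm. By (B.2), $Z\le Z'+Z''$, where $Z'$ is bounded in $L^{2q}$ uniformly over schedules and $\|Z''\|_q\le C\|\varepsilon_1''\|_q$. This proves uniform integrability. ∎

The next lemma is where the exponent $\min\{\lambda,q\mu/p\}$ arises. Its change of radial variable is in the spirit of the classical Koenigs linearization of a one-dimensional contraction.

**Lemma B.4** (Lyapunov bound). *Under the conditions of Theorem 2.1, let the schedule be admissible and let $u_m\le1$. Every stopping time $\tau\ge m$ satisfies*
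$$\mathbb E\big[|\theta_n/r_n|^p;\,\tau\le n\big]\le C\,\mathbb E\big[(1+|\theta_\tau|/u_\tau)^q;\,\tau\le n\big].$$
*If $\nu=\mu$, only Assumptions 2.1 and 2.2 are needed.*

### B.1 Proof of Lemma B.4

*Step 1: a radius that contracts at rate $\nu$ everywhere.* Put $\gamma=\nu/\mu$, so that $p\gamma\le q$. Define
$$\kappa(r)=\max\{\mu,\min\{\nu,\lambda-\omega(r)\}\},\qquad\ell_0(r)=\frac\nu{\kappa(r)}-1.$$
If $\nu=\mu$, simply take $\kappa\equiv\mu$. In all cases $\langle g(x),x\rangle\ge\kappa(|x|)|x|^2$.

The function $\ell_0$ is nondecreasing, with values in $[0,\gamma-1]$. It vanishes near zero if $\nu<\lambda$ or $\nu=\mu$, and it is at most $\omega/\mu$ if $\nu=\lambda$. Hence $\int_0^1\ell_0(r)\,dr/r<\infty$.

Let $\chi$ be a smooth probability density compactly supported in $(0,1)$. Set
$$\ell(r)=\int_0^1\ell_0(re^y)\chi(y)\,dy,\qquad\phi(r)=r\exp\int_0^r\ell(y)\frac{dy}y,\qquad U(x)=\phi(|x|)^2.$$
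Then $\ell$ is smooth on $(0,\infty)$, with $\ell_0(r)\le\ell(r)\le\ell_0(er)$ and $r|\ell'(r)|\le C$. The function $\phi$ is finite and increasing, and
$$\phi(r)\ge r,\qquad\phi(r)\le Cr\ \ (r\le1),\qquad\phi(kr)\le k^\gamma\phi(r)\ \ (k\ge1).\tag{B.3}$$
For $x\ne0$ we have $\nabla U(x)=2(1+\ell(|x|))U(x)\,x/|x|^2$. Since $(1+\ell)\kappa\ge\nu$, it follows that
$$\langle\nabla U,g\rangle\ge2\nu U,\qquad|\nabla U|\le\frac{CU}{|x|},\qquad|\nabla^2U|\le\frac{CU}{|x|^2}.\tag{B.4}$$
Near zero, $U(x)\le C|x|^2$. So $U$ is $\mathcal C^1$ on $\mathbb R^d$, with locally Lipschitz gradient.

*Step 2: a Taylor bound at every scale.* For $0<u\le1$, define
$$W_u(x)=\big(1+U(x)/u^2\big)^{p/2}.$$
By (B.3), $W_u(x)$ lies between two constant multiples of $(\phi(u+|x|)/u)^p$, uniformly in $u$ and $x$. Write $\zeta=|y|/(u+|x|)$. Since $u+|x+y|\le(1+\zeta)(u+|x|)$ and $p\gamma\le q$, we obtain
$$W_u(x+y)\le C(1+\zeta)^qW_u(x),\qquad\frac{|x|^p}{u^p}\le W_u(x)\le C\Big(1+\frac{|x|}u\Big)^q.\tag{B.5}$$

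Considering $|x|\le u$ and $|x|>u$ separately shows that
$$\frac{U(x)}{u^2+U(x)}\le\frac{C|x|^2}{(u+|x|)^2}.$$
The chain rule and (B.4) therefore give, for $x\ne0$,
$$|\nabla W_u(x)|\le\frac{CW_u(x)}{u+|x|},\qquad|\nabla^2W_u(x)|\le\frac{CW_u(x)}{(u+|x|)^2}.$$
We deduce that, for all $x$ and $y$,
$$W_u(x+y)\le W_u(x)+\langle\nabla W_u(x),y\rangle+C(\zeta^2+\zeta^q)W_u(x).\tag{B.6}$$
For $\zeta\le1/2$, use Taylor's formula with integral remainder. On the segment $x+sy$, $0\le s\le1$, we have $u+|x+sy|\ge(u+|x|)/2$ and $W_u(x+sy)\le CW_u(x)$. For $\zeta>1/2$, use (B.5) and the gradient bound.

*Step 3: a supermartingale.* Let $Y_t=W_{u_t}(\theta_t)$ for $m\le t\le n$. For $t>m$, apply (B.6) with $u=u_t$, $x=\theta_{t-1}$ and $y=-\eta_tG_t$. Because $u_t\le1$,
$$(\mathbb E_{t-1}\zeta^q)^{1/q}\le\eta_t\frac{M+L|x|}{u_t+|x|}\le(M+L)w_t.$$
Since $w_t\le1$ and $q\ge2$, it follows that
$$\mathbb E_{t-1}Y_t\le W_{u_t}(x)-\eta_t\langle\nabla W_{u_t}(x),g(x)\rangle+Cw_t^2W_{u_t}(x).\tag{B.7}$$

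The function $\Lambda(s)=(1+e^{-2\nu s}U(x)/u_t^2)^{p/2}$ is log-convex, hence convex, for every $p>0$. By (B.4), $\Lambda'(0)\ge-\langle\nabla W_{u_t}(x),g(x)\rangle$. The first two terms on the right of (B.7) are therefore at most
$$\Lambda(0)+\eta_t\Lambda'(0)\le\Lambda(\eta_t)=W_{u_{t-1}}(x)=Y_{t-1}.$$
Also $W_{u_t}(x)\le e^{p\nu h}Y_{t-1}$. We conclude that
$$\mathbb E_{t-1}Y_t\le(1+Cw_t^2)Y_{t-1}.$$

Thus $Y_t/\prod_{j=m+1}^t(1+Cw_j^2)$ is a nonnegative supermartingale. The products lie in $[1,e^C]$ because $\sum_jw_j^2\le1$. Optional stopping gives
$$\mathbb E[Y_n;\,\tau\le n]\le e^C\,\mathbb E[Y_\tau;\,\tau\le n].$$
The lemma now follows from (B.5) and $u_n=r_n$. ∎
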